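# Drift and termination in two-sided shortest path auction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the timings under which the naive two-sided auction algorithm for shortest paths terminates. In this algorithm a forward and a reverse processor update common prices with no safeguard against cycling. We show that, for integer data, a schedule of the two processors guarantees termination on all feasible problems if and only if the difference between their iteration counts is unbounded. We give upper and lower bounds on the number of iterations for every schedule, and we find its worst-case expected order under independent random timing. For every schedule with bounded difference, and for the synchronous implementation, we show that deciding termination is PSPACE-hard when the lengths are given in binary.

*Keywords:* Shortest path problem; Auction algorithm; Asynchronous computation; Cycling; PSPACE-completeness

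## 1. Introduction

In this paper we study how the relative timing of two processors affects the two-sided auction algorithm for shortest paths. The algorithm is due to Bertsekas [1]. It grows one path from the origin and another from the destination, guided by a common price vector. The forward side raises prices and the reverse side lowers them, so each can undo the work of the other. The serial algorithm of [1] prevents cycling by switching sides only after the price of the origin or of the destination has changed.

Polymenakos and Bertsekas [11] considered the *naive* implementation, in which the two sides simply run at the same time, and gave an example where it cycles (they refer to [10] for another). They restored termination by keeping two counters at every node and stopping one side when cycling is suspected. Later variants of the auction method use graph reduction [3] or $\epsilon$-scaling [2] to improve the running time. To our knowledge, it has not been asked which timings make the naive algorithm correct as it stands.

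The answer depends on a single quantity, the number of forward iterations minus the number of reverse iterations, which we call the *drift*. For feasible problems with integer data and $N$ nodes we prove the following.

- A schedule guarantees termination on all problems if and only if its drift is unbounded. In particular, any fixed inequality between the two iteration rates makes the counters unnecessary. The sufficiency extends to many origins and one destination, and to outdated prices, provided that the paths remain disjoint and complementary slackness is maintained.
- If the drift eventually ranges over an interval of width exactly $\omega$, the smallest problem on which the algorithm fails has between $\lceil\omega/2\rceil+2$ and $\lceil\omega/2\rceil+6$ nodes.
- If each iteration is a forward one with probability $(1+\theta)/2$, independently, the worst-case expected number of iterations is $\Theta(N\Delta\min\{N,1/|\theta|\})$, where $\Delta$ is the initial duality gap. Thus equal random speeds give termination, but are worse than speeds in the ratio $2:1$ by a factor of order $N$.
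- For every schedule with bounded drift, and for the synchronous implementation of [11], deciding whether the algorithm terminates on a given problem with binary-encoded lengths is PSPACE-hard.

These results differ from what related methods suggest. For partially asynchronous algorithms, a bound on the asynchronism is what secures convergence [4], and for the bidirectional Dijkstra algorithm on positively weighted multigraphs, strict alternation is instance-optimal [8]. Here the schedules that keep the two sides in step are exactly those that fail.

Some of our tools come from elsewhere. The width of the drift is a *synchronic distance* in the sense of Petri net theory [9]. The use of a short cycle to force many small price changes goes back to [1]. Hardness of predicting a classical algorithm was established for the simplex method in [5,6], and we follow [6] in reducing from the iteration of a circuit.

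In Section 2 we describe the algorithm and its schedules. In Section 3 we prove termination under unbounded drift. In Section 4 we prove the converse and the running time results. In Section 5 we prove the hardness result.

## 2. The naive two-sided algorithm

We are given a directed graph with $N$ nodes, integer arc lengths $a_{ij}$, an origin $s$ and a destination $d\ne s$. We assume that all cycles have positive length and that there is a path from $s$ to $d$. Each node other than $d$ has an outgoing arc, and each node other than $s$ has an incoming arc. The shortest distance from $i$ to $j$ is denoted by $\operatorname{dist}(i,j)$, and is $\infty$ if there is no path.

The algorithm maintains integer prices $p_i$ with

$$p_i\le a_{ij}+p_j\quad\text{for all arcs }(i,j).\tag{2.1}$$

An arc is *tight* if equality holds. The algorithm also maintains a forward path $P_f$ starting at $s$ and a reverse path $P_r$ ending at $d$, both made of tight arcs. Initially $P_f=(s)$ and $P_r=(d)$, and the initial prices are part of the problem. We call $s$ and $d$ the *endpoints*, and the other end of each path its *terminal node*.

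**Forward iteration.** Let $i$ be the terminal node of $P_f$.

- **Extension.** If some arc $(i,j)$ is tight, add one such node $j$ to $P_f$.
- **Contraction.** Otherwise set $p_i:=\min_{(i,j)}\{a_{ij}+p_j\}$, and delete $i$ from $P_f$ unless $i=s$.

**Reverse iteration.** Let $j$ be the terminal node of $P_r$.

- **Extension.** If some arc $(i,j)$ is tight, add one such node $i$ to $P_r$.
- **Contraction.** Otherwise set $p_j:=\max_{(i,j)}\{p_i-a_{ij}\}$, and delete $j$ from $P_r$ unless $j=d$.

Ties are broken arbitrarily unless we say otherwise. The algorithm terminates when the paths have a common node, in which case they form a shortest path. By (2.1), the *gap*

$$\gamma=\operatorname{dist}(s,d)-p_s+p_d$$

is nonnegative, and it is zero at termination. We denote its initial value by $\Delta$.

A *schedule* is an infinite sequence of letters F and R, specifying the side that iterates at times $1,2,\ldots$. We use the following notation.

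- The *drift* $D(t)$ is the number of F's minus the number of R's among the first $t$ letters.
- If $D$ is bounded, its *width* is $\omega=\limsup D(t)-\liminf D(t)$.
- A *swing of size* $L$ is a time interval $(t,t']$ with $|D(t')-D(t)|\ge L$.
- $\tau(L,k)$ is the first time by which $k$ disjoint swings of size $L$ have been completed, or $\infty$ if there is no such time.

In the *synchronous implementation* of [11, Section 4.2], both sides iterate at every step, unless an arc leads from the terminal node of $P_f$ to that of $P_r$. In that case a priority rule lets only one side iterate. When both iterate, neither reads a price that the other writes, so the step is equivalent to F followed by R. Every synchronous run therefore follows some schedule.

Cycling needs no coincidence among the lengths. Take the two routes $(s,1,d)$ and $(s,2,d)$, with zero prices, $0<a_{s1}<a_{s2}$ and $0<a_{2d}<a_{1d}$. The first synchronous step sets $p_s=a_{s1}$ and $p_d=-a_{2d}$. In the next two steps the forward side raises $p_1$ while the reverse side lowers $p_2$. In the two steps after that they exchange nodes and return both prices to zero.

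## 3. Termination under unbounded drift

The argument of this section uses little about the algorithm, so we give it in a form that includes the parallel schemes. We allow several origins $s_k$ and destinations $d_l$, all distinct and each with its own path. We call all of them endpoints. A *meeting* is an extension of a path to a node of a path of the opposite direction.

**Assumption 1.** *The prices are integer and satisfy (2.1). The paths consist of tight arcs and are node-disjoint, except immediately after a meeting. The algorithm proceeds by moves of two kinds:*

*(a) One path is extended along a tight arc to a node that is not on a path of the same direction.*

*(b) The price of the terminal node of one forward (reverse) path is strictly increased (decreased), and this node is deleted from the path unless it is an endpoint.*

The size of a price change is not prescribed, so it may be computed from outdated information. Blocked or abandoned iterations are not moves. The drift is now the number of all forward moves minus the number of all reverse moves.

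We *charge* each move to the node that is added or whose price is changed. A move is *productive* if it is a meeting or a contraction at an endpoint. The following lemma shows that, between productive moves, neither side can return to a node until the other side has been there.

**Lemma 3.1.** *In a sequence of consecutive unproductive moves, the moves charged to any one node follow the cyclic order*

$$\text{forward extension, forward contraction, reverse extension, reverse contraction.}$$

**Proof.** The prices of the endpoints are constant during the sequence. For a node $i$ that is not an endpoint, define the constants

$$\underline p_i=\max_k\{p_{s_k}-\operatorname{dist}(s_k,i)\},\qquad \overline p_i=\min_l\{p_{d_l}+\operatorname{dist}(i,d_l)\}.$$

Adding (2.1) along shortest paths gives $\underline p_i\le p_i\le\overline p_i$. If $i$ is on the forward path of $s_k$, then $p_{s_k}-p_i$ is the length of a path from $s_k$ to $i$. This gives $p_i\le\underline p_i$, and hence $p_i=\underline p_i$. In the same way, $p_i=\overline p_i$ whenever $i$ is on a reverse path.

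After a forward extension to $i$, no other path can extend to $i$ without a meeting. Hence the next move charged to $i$ is its forward contraction. After this contraction, $i$ is on no path and $p_i>\underline p_i$. The price stays unchanged until some path extends to $i$, so that path cannot be a forward one. The other two transitions are symmetric. □

**Lemma 3.2.** *Every swing of size $2N-3$ contains a productive move.*

**Proof.** Consider an interval with no productive move. Its moves are charged to at most $N-2$ nodes. By Lemma 3.1, the moves charged to one node form a consecutive part of the sequence FFRRFFRR…, so they change the drift by at most 2 in absolute value. The total change is thus at most $2N-4$. □

**Proposition 3.1.** *The naive algorithm terminates after at most $\tau(2N-3,\Delta+1)$ iterations. In particular, it terminates whenever the drift is unbounded.*

**Proof.** Before termination, $p_s$ can only increase and $p_d$ can only decrease. Each contraction at an endpoint therefore reduces the gap by at least 1, and there are at most $\Delta$ such contractions. By Lemma 3.2, one of any $\Delta+1$ disjoint swings of size $2N-3$ contains a meeting. If the drift is unbounded, a swing of this size starts at every time, so $\tau$ is finite. □

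For example, a periodic schedule with period $q$ and unequal numbers of F's and R's needs at most $q(2N-3)(\Delta+1)$ iterations. The proposition applies to each run separately, so the timing may also depend on the problem and on the course of the computation.

**Proposition 3.2.** *Let Assumption 1 hold, and suppose that the initial gap $\Delta_{kl}$ of each pair $(s_k,d_l)$ is finite.*

*(a) A meeting occurs by time $\tau(2N-3,\,1+\sum_{k,l}\Delta_{kl})$.*

*(b) Suppose that there is one destination, and that a forward path is removed as soon as it takes part in a meeting. Then shortest paths from all origins are found by time $\tau(2N-3,\,\sum_k(\Delta_{k1}+1))$.*

**Proof.** (a) Before the first meeting, every productive move reduces the sum of the gaps by at least 1. The result follows from Lemma 3.2.

(b) Consider the sum of $(\text{gap}+1)$ over the origins that still have a path. No move increases it. Every productive move reduces it by at least 1, either by reducing a gap or by removing an origin. Again Lemma 3.2 applies. □

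Thus, under Assumption 1, the counters of the many origins-one destination scheme of [11] can be dropped whenever the total number of forward moves drifts without bound from the number of reverse moves.

## 4. Bounded drift and running time

We now return to one origin and one destination. All the lower bounds of this section come from a single family of problems.

### 4.1. A family of problems

For positive integers $m,b,\Delta$, the problem $G(m,b,\Delta)$ has zero initial prices and the following nodes besides $s$ and $d$:

- Nodes $u_1,\ldots,u_m$, with arcs $(s,u_i)$ of length 0 and $(u_i,s)$ of length 1.
- Nodes $w_1,\ldots,w_m$, with arcs $(w_i,d)$ of length 0 and $(d,w_i)$ of length 1.
- *Buffer nodes* $x_1,\ldots,x_b$, with arcs $(s,x_i)$ of length 0 and $(x_i,d)$ of length $\Delta$.

The initial gap is $\Delta$. A buffer node is *low* if its price is $p_s$, and *high* if its price is $\Delta+p_d=p_s+\gamma$. A contraction at $s$ is called a *rise*, and a contraction at $d$ is called a *fall*.

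**Lemma 4.1.** *As long as $\gamma>0$, the following hold.*

*(a) Every buffer node is low or high, $p_{u_i}\in\{p_s,p_s+1\}$, $p_{w_i}\in\{p_d,p_d-1\}$, and each path has at most one arc.*

*(b) A rise occurs only when no buffer node is low and $p_{u_i}=p_s+1$ for all $i$. A fall occurs only when no buffer node is high and $p_{w_i}=p_d-1$ for all $i$. Each of them reduces the gap by exactly 1.*

**Proof.** We use induction on time. Part (a) holds initially.

A forward iteration at $s$ extends to a low buffer node or to a node $u_i$ with price $p_s$, if there is one. The only arc out of that node has slack $\gamma$ or 1, respectively. So the next forward iteration contracts the node, making it high or setting its price to $p_s+1$.

If there is no such node, then $p_s$ increases by $\min\{1,\gamma\}=1$. All buffer nodes then remain high, and all $u_i$ have the new price $p_s$. The reverse side is symmetric. □

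It follows that the algorithm must perform $\Delta$ rises and falls in total before it can terminate. Let $t_1<t_2<\cdots$ be the times of those that it performs while $\gamma>0$.

**Lemma 4.2.** *(a) If one of $t_j,t_{j+1}$ is a rise and the other is a fall, then*

$$|D(t_{j+1})-D(t_j)|\ge 2(b-m)-1.$$

*(b) If $t_j,\ldots,t_{j+k}$ are all rises or all falls, then*

$$|D(t_{j+k})-D(t_j)|\ge(k-1)(2m+1).$$

**Proof.** Let $h(t)$ be the part of $D(t)$ due to iterations charged to buffer nodes. A buffer node contributes 1 to $h$ when it is on a path. When it is on no path, it contributes 0 if it is low and 2 if it is high. By Lemma 4.1,

$$h\in\{2b-1,2b\}\ \text{ at a rise},\qquad h\in\{0,1\}\ \text{ at a fall}.\tag{4.1}$$

Exactly $2m$ iterations are charged to the nodes $u_i$ between consecutive rises, and at most $2m$ in any interval without a rise. The same holds for the nodes $w_i$ and falls.

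(a) Suppose that $t_j$ is a fall and $t_{j+1}$ is a rise. Over $(t_j,t_{j+1}]$, $h$ increases by at least $2b-2$. The other iterations include at least one forward iteration, namely the rise, and at most $2m$ reverse iterations. Hence $D$ increases by at least $2b-1-2m$.

(b) Suppose that all are rises. Over $(t_j,t_{j+k}]$, $h$ decreases by at most 1. The other iterations consist of $k(2m+1)$ forward iterations and at most $2m$ reverse iterations. Hence $D$ increases by at least $(k-1)(2m+1)$.

The remaining cases are symmetric. □

### 4.2. The schedules that guarantee termination

**Proposition 4.1.** *A schedule guarantees termination on all problems if and only if its drift is unbounded. If the drift is bounded and has width $\omega$, then:*

*(a) The algorithm terminates on every problem with $N<\omega/2+2$ nodes.*

*(b) There is a problem with $\lceil\omega/2\rceil+6$ nodes, nonnegative lengths and zero initial prices on which it does not terminate, however ties are broken.*

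**Proof.** The first statement follows from Proposition 3.1 and part (b).

(a) We have $\omega\ge2N-3$. The integer sequence $D(t)$ attains its upper and lower limits infinitely often. So there are infinitely many disjoint swings of size $2N-3$, and Proposition 3.1 applies.

(b) Choose $t_0$ such that $D(t)$ lies between its two limits for all $t\ge t_0$. Take $G(1,b,\Delta)$ with

$$b=\lceil\omega/2\rceil+2,\qquad\Delta=t_0+\omega+3.$$

Since $2(b-1)-1>\omega$, Lemma 4.2(a) shows that the times $t_j\ge t_0$ are all rises or all falls. By Lemma 4.2(b), there are at most $\omega/3+2$ of them. At most $t_0$ rises and falls occur earlier. The total is less than $\Delta$, so the gap never reaches zero. □

### 4.3. The number of iterations

The next proposition gives a lower bound of the same form as the upper bound of Proposition 3.1. One problem serves for all schedules.

**Proposition 4.2.** *For all $N\ge7$ and $\Delta\ge3$, there is a problem with at most $N$ nodes and initial gap $\Delta$ on which the naive algorithm performs at least*

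$$\tau\bigl(N/4,\ \lfloor(\Delta-1)/2\rfloor\bigr)$$

*iterations, for every schedule and every way of breaking ties.*

**Proof.** Let $m=\lfloor(N-3)/4\rfloor$ and take $G(m,2m+1,\Delta)$. This problem has $4m+3\le N$ nodes, and $2m+1\ge N/4$. If the algorithm terminates, the times $t_1,\ldots,t_\Delta$ all exist.

Each interval $(t_j,t_{j+2}]$ contains a swing of size $2m+1$. This follows from Lemma 4.2(b) if $t_j,t_{j+1},t_{j+2}$ are of the same type, and from Lemma 4.2(a) otherwise. Taking $j=1,3,5,\ldots$ gives $\lfloor(\Delta-1)/2\rfloor$ disjoint swings. □

Suppose now that the letters of the schedule are independent, and that each is F with probability $(1+\theta)/2$. This is the case when the iteration times are independent and exponential with rates $\lambda_f$ and $\lambda_r$, with $\theta=(\lambda_f-\lambda_r)/(\lambda_f+\lambda_r)$.

**Proposition 4.3.** *Let $N\ge7$, $\Delta\ge3$ and $|\theta|\le1$. The largest expected number of iterations, over problems with at most $N$ nodes and initial gap $\Delta$, lies between two positive absolute constants times*

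$$N\Delta\min\{N,1/|\theta|\}.$$

**Proof.** For a positive integer $L$, let $e(L)$ be the expected first time at which $|D|=L$. The formula for the duration of the gambler's ruin game [7, Chapter XIV] gives $e(L)=L^2$ for $\theta=0$, and otherwise

$$e(L)=\frac{L}{|\theta|}\tanh\bigl(L\operatorname{artanh}|\theta|\bigr).$$

For $y\ge0$ we have $\tanh(Ly)\le\min\{1,L\tanh y\}$ and $\tanh y\ge\frac34\min\{1,y\}$. Since also $\operatorname{artanh}|\theta|\ge|\theta|$, we obtain

$$\tfrac34L\min\{L,1/|\theta|\}\le e(L)\le L\min\{L,1/|\theta|\}.\tag{4.2}$$

Now let $L>0$ be arbitrary. The time $\tau(L,k)$ is attained by completing each swing as early as possible, so it is a sum of $k$ independent copies of $\tau(L,1)$. A swing of size $L$ has been completed once $|D|\ge L$, and none is completed while $|D|$ has stayed below $L/2$. Hence

$$k\,e(\lceil L/2\rceil)\le E[\tau(L,k)]\le k\,e(\lceil L\rceil).$$

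The result follows from (4.2) and Propositions 3.1 and 4.2. □

## 5. Deciding termination under bounded drift

When the drift is bounded, one might hope to recognize in advance the problems on which the algorithm cycles. In this section we show that this is PSPACE-hard. The construction has three parts:

- The forward side simulates a Boolean network, and the growth of $p_s$ per iteration slows down if the network accepts.
- The reverse side lowers $p_d$ at a constant rate, and so measures the time.
- If the forward side is fast, it reaches a buffer in which the two sides cycle. If it is slow, the gap closes first.

### 5.1. The construction

A *NOR network* has gates $v$, each with a nonempty set $I(v)$ of input gates. Its states $\xi_v(k)\in\{0,1\}$ evolve from a given $\xi(0)=\xi(1)$ according to

$$\xi_v(k+2)=1-\max_{v'\in I(v)}\xi_{v'}(k).\tag{5.1}$$

Thus $\xi(k)$ is the result of $\lfloor k/2\rfloor$ ordinary parallel updates. The following lemma is standard.

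**Lemma 5.1.** *Fix a language in PSPACE. From an input word one can compute in polynomial time a NOR network, its initial state, a gate $v^*$ and an integer $T$, such that for all $k\ge T$ we have $\xi_{v^*}(k)=1$ if the word is accepted and $\xi_{v^*}(k)=0$ if it is rejected.*

**Proof.** Take a polynomial-space machine for the language. Encode its configurations by $\ell$ bits, so that halting configurations are fixed and one bit signals acceptance. One step of the machine is computed by a circuit of polynomial size.

By carrying each bit together with its complement, we may assume that the circuit has only AND and OR gates. By inserting one-input gates, we may assume that it is layered. Each layer can then be replaced by two layers of NOR gates. Identify the last layer with the input layer, to obtain a cyclic network with, say, $g$ layers.

Initialize the input layer with the first configuration, and the other layers with the values computed from it. After $j$ updates the input layer holds the configuration reached in $\lceil j/g\rceil$ steps. We let $v^*$ hold the acceptance bit and take $T=2g\,2^\ell$. □

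Fix a schedule and an integer $K$ such that

$$|D(t)-D(t')|\le K\quad\text{for all }t,t'.\tag{5.2}$$

For the synchronous implementation we take $K=1$ and do not assume (5.2). Let the network of Lemma 5.1 have $n_0$ gates, and increase $T$ if necessary so that $T\ge K+2$. Put

$$W=8n_0+1000,\qquad\alpha=260T+5,\qquad\Delta=66WT,\qquad b=K+3.$$

Add $W$ copies of $v^*$ to the network, with the same inputs and initial state, so that it has $n=n_0+W$ gates.

The graph has nodes $s,o,d,w$, buffer nodes $x_1,\ldots,x_b$, and *circuit nodes*. The circuit nodes are a clock $c$ and three nodes $z_v,y_v,q_v$ for each gate $v$. All initial prices are zero. The arcs that do not involve circuit nodes are:

| Arc | $(s,o)$ | $(s,d)$ | $(w,d)$ | $(d,w)$ | $(o,x_i)$ | $(x_i,d)$ |
|---|---|---|---|---|---|---|
| Length | $0$ | $\Delta$ | $0$ | $1$ | $\alpha$ | $\Delta$ |

For each circuit node $i$ there is an arc $(o,i)$ of length $\beta_i$, where

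$$\beta_c=1,\qquad\beta_{z_v}=1+2\xi_v(0),\qquad\beta_{y_v}=2,\qquad\beta_{q_v}=4+2\xi_v(1).$$

Let $\beta_o=0$. Each remaining arc $(i,j)$ has a *delay* $\delta_{ij}$ and length $a_{ij}=\delta_{ij}+\beta_j-\beta_i$:

| Arc | $(c,o)$ | $(z_v,q_v)$ | $(y_v,c)$ | $(y_v,z_v)$ | $(q_v,y_{v'})$ for $v'\in I(v)$ |
|---|---|---|---|---|---|
| Delay | $10$ | $7$ | $1$ | $7$ | $4$ |

All lengths are nonnegative. Every cycle other than $(d,w,d)$ has length equal to the sum of its delays, which is positive. The initial gap is $\Delta$, and the problem can be written down in polynomial time.

### 5.2. Simulation of the network

The *first stage* of a run lasts until the gap becomes zero or $P_f$ extends to $o$ with $p_o=\alpha$, whichever comes first.

During this stage the buffer prices are zero. Indeed, the forward side does not iterate at $o$ with $p_o=\alpha$, and the arcs $(x_i,d)$ have slack $\Delta+p_d=\gamma+p_s>0$. The reverse side therefore repeats three iterations: it extends to $w$, contracts $w$, and lowers $p_d$ by 1. After $r$ reverse iterations,

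$$p_d=-\lfloor r/3\rfloor.\tag{5.3}$$

To describe the forward side, define the *key* of $o$ or of a circuit node by $\kappa_i=\beta_i+p_i$. By (2.1) every key is at least $p_o$, and $(o,i)$ is tight exactly when $\kappa_i=p_o$. An arc with a delay has slack $\delta_{ij}+\kappa_j-\kappa_i$.

It follows that when $P_f$ extends from $o$ to a circuit node $i$, no arc out of $i$ is tight. The next forward iteration contracts $i$ and sets

$$\kappa_i:=\min_{(i,j)}\{\delta_{ij}+\kappa_j\}.\tag{5.4}$$

We say that $i$ *fires at level* $p_o$.

When no circuit node has key $p_o$, the forward side spends three iterations passing to the next level. It raises $p_o$ to the smallest key of a circuit node, or to $\alpha$ if that is smaller. It then raises $p_s$ to $p_o$, unless the gap closes, and extends to $o$ again.

**Lemma 5.2.** *During the first stage, the firings at levels in $(10k,10k+10]$ are as follows, however ties are broken:*

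- *$c$ fires at level $10k+1$;*
- *$z_v$ fires at level $10k+1+2\xi_v(k)$;*
- *$y_v$ fires at level $10k+2$, and again at level $10k+10$ if and only if $\xi_v(k)=1$;*
- *$q_v$ fires at level $10k+4+2\xi_v(k+1)$.*

**Proof.** We show by induction that, just before the first firing at a level above $10k$, each key equals the first level listed for its node. This is true for $k=0$ by the choice of $\beta$. Assuming it for $k$, we apply (5.4) in order of level.

At level $10k+1$, the clock gets the key $10k+11$.

At level $10k+1$ or $10k+3$, node $z_v$ gets the key $\kappa_{q_v}+7=10k+11+2\xi_v(k+1)$.

At level $10k+2$, node $y_v$ gets the key $\min\{10k+12,\ \kappa_{z_v}+7\}$. At this moment $\kappa_{z_v}=10k+3$ if $\xi_v(k)=1$, and $\kappa_{z_v}\ge10k+11$ otherwise. So the new key is $10k+12-2\xi_v(k)$.

At level $10k+4$ or $10k+6$, node $q_v$ gets, by (5.1), the key

$$10k+16-2\max_{v'\in I(v)}\xi_{v'}(k)=10k+14+2\xi_v(k+2).$$

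At level $10k+10$, the nodes $y_v$ with $\xi_v(k)=1$ fire again and get the key $10k+12$.

Two circuit nodes joined by an arc never fire at the same level, so the order within a level is immaterial. The keys are now as claimed for $k+1$. □

**Lemma 5.3.** *Suppose that $|D|\le WT$ during the first stage.*

*(a) If the word is accepted, the algorithm terminates.*

*(b) If the word is rejected, the first stage ends with $P_f=(s,o)$, $p_s=p_o=\alpha$ and $\gamma\ge WT$.*

**Proof.** Let *period* $k$ consist of the forward iterations spent in passing to the levels in $(10k,10k+10]$ and in firing at them. We include the very first extension to $o$ in period 0.

By Lemma 5.2, a complete period has at most six levels and exactly $1+3n+\sum_v\xi_v(k)$ firings. Its number of iterations thus exceeds $6n+2\sum_v\xi_v(k)$ by an amount between 0 and 21. Since $8n_0+21\le W$, every period has at most $9W$ iterations. For $k\ge T$, a complete period has at least $8W$ iterations if the word is accepted, and at most $7W$ if it is rejected. The level $\alpha$ lies in period $26T$, and the upper bounds also hold for this incomplete period.

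(a) Suppose that the gap is still positive at the end of period $26T-1$. By then there have been at least $8W\cdot25T=200WT$ forward iterations, and hence at least $199WT$ reverse iterations. By (5.3), $p_d\le-\Delta$, which contradicts $\gamma>0$.

So the gap closes while $p_s<\alpha$. At that time $p_s>0$, because the third forward iteration sets $p_s=1$ and is preceded by at most $WT+3$ reverse iterations.

From then on the arc $(s,d)$ is tight, so $p_s$ and $p_d$ stay fixed. A buffer node would need the price $p_s-\alpha<0$ to be on $P_f$, and the price $\Delta+p_d=p_s>0$ to be on $P_r$. Hence no buffer node is ever visited. Every other node that is not an endpoint is accessible to only one side before termination. By Lemma 3.1 it is charged at most twice more, so the algorithm terminates.

(b) The first stage contains at most $9WT+7W(25T+1)\le191WT$ forward iterations, and hence at most $192WT$ reverse iterations. Throughout the stage we thus have $p_d\ge-64WT$ and $p_s\le\alpha\le WT$. It follows that $\gamma\ge WT$, so the stage ends at level $\alpha$. □

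### 5.3. The hardness result

**Lemma 5.4.** *If (5.2) holds and the word is rejected, the algorithm does not terminate.*

**Proof.** By (5.2), Lemma 5.3(b) applies. Let $t_0$ be the end of the first stage. No circuit node has key $\alpha$, since $\alpha\equiv5\pmod{10}$.

Call a buffer node low if its price is 0, and high if its price is $\Delta+p_d=\alpha+\gamma$. At time $t_0$ all buffer nodes are low. Consider the run after $t_0$, for as long as $\gamma>0$ and $o$ is not contracted.

As in Lemma 4.1, the forward side turns low buffer nodes into high ones. The reverse side turns high ones into low ones, or performs iterations charged to $w$ or $d$. It lowers $p_d$, by 1, only when no buffer node is high.

Define $h$ as in Lemma 4.2. Then $h(t_0)=0$, we have $h\le1$ at each fall, and a contraction of $o$ requires $h\ge2b-1$. For $t_0\le t'\le t$,

$$h(t)-h(t')=D(t)-D(t')+\rho(t',t),\tag{5.5}$$

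where $\rho(t',t)$ is the number of iterations in $(t',t]$ charged to $w$ or $d$.

First let $t'=t_0$ and let $t$ be a fall. Then (5.5) and (5.2) give $\rho(t_0,t)\le K+1$. So there are at most $K+1$ falls, and $\gamma\ge WT-K-1>0$.

Next let $t$ be arbitrary, and let $t'$ be the last fall up to $t$, or $t_0$ if there has been none since $t_0$. Then $h(t')\le1$ and $\rho(t',t)\le2$, so

$$h(t)\le K+3<2b-1.$$

Thus $o$ is never contracted and the gap remains positive forever. □

**Proposition 5.1.** *Fix a schedule with bounded drift, or fix the synchronous implementation with any priority rule. Consider problems with nonnegative integer lengths, given in binary, and zero initial prices.*

*(a) Deciding whether the naive algorithm terminates is PSPACE-hard, for every rule for breaking ties.*

*(b) The question is PSPACE-complete if, in addition, ties are broken by the order in which the arcs are listed, and either the schedule is periodic or the priority always goes to the same side.*

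**Proof.** (a) For a schedule with bounded drift, Lemmas 5.3(a) and 5.4 show that the algorithm terminates exactly when the word is accepted.

Consider now the synchronous implementation. During the first stage, the priority rule is invoked only when the terminal nodes are $s$ and $d$. The forward side performs at most $1+12(26T+1)\le325T$ iterations at $s$. Each of these holds up the reverse side for at most one step. Each is itself held up for at most two steps, since the reverse side performs at most two consecutive iterations at $d$. Hence $|D|\le650T+1\le WT$, and Lemma 5.3 applies.

It remains to show that the run is infinite if the word is rejected. After the first stage the terminal nodes are $o$ and one of $d,w$, so in the next step $P_f$ extends to a buffer node. Then either the forward side contracts this node alone while the reverse side waits at $d$, or the reverse side reaches $w$ and the two sides contract together. In both cases, after at most one fall, the terminal nodes are $o$ and $d$ and exactly one buffer node is high.

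Whenever the terminal nodes are $o$ and $d$, and there are both low and high buffer nodes, the two sides extend together to nodes that are not joined by an arc. They then contract together and return to $o$ and $d$. The number of high nodes is unchanged, except that it increases by 1 if the reverse side chose $w$. This can happen only once, because $p_d$ no longer changes. Since $b\ge3$, these two steps repeat forever.

(b) Let $a$ be the largest length and let $C=Na$. We have $0\le p_s\le C$ and $-C\le p_d\le0$, so every node on a path has a price in $[-C,C]$. A price that leaves this interval therefore never changes again. At most $N$ prices leave it, and each departure increases the largest absolute value of a price by at most $a$. Hence $|p_i|\le2C$ at all times.

The run is thus a deterministic sequence of states of polynomial size. We can simulate it in polynomial space until it terminates or its length exceeds the number of possible states. □

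In conclusion, for integer data each schedule falls into one of two classes. Either the naive algorithm terminates on every problem, or it is PSPACE-hard to tell on which problems it does, and the drift determines which case holds. The reduction uses exponentially large lengths, and we do not know the complexity of the question when the lengths are polynomially bounded.

## References

[1] D.P. Bertsekas, An auction algorithm for shortest paths, *SIAM J. Optimization* 1 (1991) 425–447.

[2] D.P. Bertsekas, New auction algorithms for path planning, network transport, and reinforcement learning, arXiv:2207.09588, 2022.

[3] D.P. Bertsekas, S. Pallottino and M.G. Scutellà, Polynomial auction algorithms for shortest paths, *Comput. Optim. Appl.* 4 (1995) 99–125.

[4] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods* (Prentice-Hall, Englewood Cliffs, NJ, 1989).

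[5] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935, 2013.

[6] J. Fearnley and R. Savani, The complexity of the simplex method, arXiv:1404.0605, 2014.

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. (Wiley, New York, 1968).

[8] B. Haeupler, R. Hladík, V. Rozhoň, R.E. Tarjan and J. Tětek, Bidirectional Dijkstra's algorithm is instance-optimal, arXiv:2410.14638 (corrected version).

[9] T. Murata, Petri nets: Properties, analysis and applications, *Proc. IEEE* 77 (1989) 541–580.

[10] L.C. Polymenakos, Analysis of parallel asynchronous schemes for the auction shortest path algorithm, Master's Thesis, Report LIDS-TH-2048, MIT, 1991 (cited from [11]).

[11] L.C. Polymenakos and D.P. Bertsekas, Parallel shortest path auction algorithms, *Parallel Comput.* 20 (1994) 1221–1247.
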